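# One Formula per Pixel: A Short Proof of the Damage Bound for Stealthy Insiders in Robot Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand and Pappas bound the map error that one compromised robot can cause in a survey team while raising few extra alarms. Their bound is the value of a linear program, which is in turn controlled by an exchange rate between alarms and error. We give a shorter proof, with the same constants and under the hypotheses their proof uses: Gaussian noise, at most two readings per pixel, biases on fresh pixels chosen blind to the noise, and re-checks blind to the recorded values. One formula gives the mean error of unchecked, checked and honest pixels, and no lemma is needed. We also obtain their verification bound for uniform re-checks from a single inclusion of events. Separately, we prove that the exchange rate is always set by the largest bias or by a vanishing one, which they checked numerically at one operating point.

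## I. Introduction

A robot that maps a region with its teammates can test their reports by measuring again. Only some reports can be tested, so a compromised teammate can trade a small risk of alarm for error in the shared map. How much error can it obtain, and how much argument does the answer need?

Anand and Pappas [1] answer the first question. Their main result is a damage bound together with its exchange-rate form [1, Proposition 2 and Corollary 1], reached through three lemmas. We know of no other proof of it. Two lines of work are close but have different objectives. Manoharan and Pasqualetti [2] limit insiders by a Kullback–Leibler divergence instead of an alarm count. Avenhaus, Battenberg and Falkowski [3] find optimal falsification strategies against an inspector who re-measures a sample of reported data.

This note takes up the second question. The model and the first two results below are those of [1]. The contributions are:

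1. *Verification bound.* For uniform re-checks, Proposition 1 is proved by placing the event that a record escapes inside an intersection of independent events.
2. *Damage bound.* Proposition 2, the main result, is proved in three short steps, for Gaussian noise and under Assumptions 1 and 3. The proof includes the deterministic bound, the exchange-rate bound and its attainment.
3. *Regime switch.* Proposition 3 replaces the grid computation of [1, Remark 1] by a proof for every noise level, threshold and range. The first two results do not depend on it.

Section VI says which steps are removed and which ideas are borrowed.

*Notation.* $Z$ is a standard normal variable with density $\phi$, and $x_+:=\max\{x,0\}$. The neighbors of robot $j$ form the set $\mathcal N(j)$.

## II. System Model

We recall the part of the model of [1] that the results use.

### A. Measurements and Team

Each pixel $p$ of a finite grid has a value $v(p)\in[0,V]$. A reading of $p$ is $v(p)+\xi$, where the noises $\xi$ are independent centered Gaussians of variance $\sigma^2$. Robots pass their entries along the edges of a graph in rounds, and each robot takes at most $B$ readings. As in the proofs of [1], the noise is not truncated. Clipping to $[0,V]$ enters only as a bound on the adversary's bias.

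### B. Estimate and Detector

A pixel with one entry takes that entry as its estimate $\hat v(p)$. A pixel with two entries takes their average if they differ by at most $\tau>0$, and is dropped otherwise. Its error is
$$e(p):=\mathbf 1\{p\text{ is kept}\}\,|\hat v(p)-v(p)|.$$
A difference above $\tau$ between two neighbors also raises an alarm. If one entry has bias $\delta$, such a difference has probability
$$p_{\det}(\delta):=\mathbb P\{|\delta+\sigma\sqrt2\,Z|>\tau\}.$$
Put $\beta_1:=p_{\det}(0)$, $g:=p_{\det}-\beta_1$ and $\bar g:=g(V)$. The function $g$ is even and strictly increasing in $|\delta|$. We write $g^{-1}$ for its nonnegative inverse, extended by $g^{-1}(y):=\infty$ for $y\in[1-\beta_1,\infty]$.

## III. Threat Model

### A. Attack Channel and Knowledge

One robot $r^\star$ is compromised. It records the pixels of a set $R=R_1\cup R_2$.

- On $p\in R_1$ it has seen no earlier entry, and it adds a possibly random bias $\delta(p)\in[-V,V]$ to its reading.
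- On $p\in R_2$ it has seen an honest entry, and it may record anything.

Let $\mathcal F_p$ be its information before reading $p$. For $p\in R_1$, let $q(p)$ be the probability, given $\mathcal F_p$, that a neighbor of $r^\star$ re-measures $p$. As in the statements of [1], $R_1$, $R_2$ and $q$ are treated as given. Remark 2 lets them be random.

**Assumption 1 (Blindness).** For $p\in R_1$ and given $\mathcal F_p$, the following are independent: the bias $\delta(p)$, the type of the second reader (none, neighbor or non-neighbor), and the reading noises on $p$, which keep their Gaussian law. ◁

This combines Assumption 1 of [1] with the hypothesis of its Lemma 1. The proof there treats only the first two types of reader.

### B. Stealth

The expected number of extra alarms charged to the attack is
$$C:=\sum_{p\in R_1}q(p)\,\mathbb E\,g(\delta(p)).$$
We call the attack *$\epsilon$-stealthy* if $C\le\epsilon$, where $\epsilon>0$. This is condition (i) of [1, Definition 2], in the form used there. That definition also limits the alarms of a CUSUM detector, so every attack that is stealthy in the sense of [1] is covered.

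## IV. Problem Statement

Let $e(p)_{\rm hon}$ be the error when the same robots read $p$ and all report honestly. The damage is
$$D_R:=\sum_{p\in R}\big(\mathbb E\,e(p)-\mathbb E\,e(p)_{\rm hon}\big).$$

**Problem 1.** Find a lower bound on $q(p)$ from the re-checks that the neighbors of $r^\star$ make. ◁

**Problem 2.** Given $q$ and $\epsilon$, find an upper bound on $D_R$, and find which bias earns the most per alarm. ◁

## V. Main Results

The two problems are treated in turn. Proofs are in the appendix.

### A. Verification Bound (Problem 1)

The *pool* of robot $j$ consists of the entries, written by its neighbors, that stand alone on their pixel in its map. A *draw* selects one of them for re-measurement.

**Assumption 2 (Uniform re-checks).** Each draw is uniform on the current pool, independently of the past and of the other draws. ◁

**Proposition 1 (Verification bound; [1, Proposition 1]).** Let $p\in R_1$, and let $s_j$ and $\bar E_j\ge1$ be determined by $\mathcal F_p$. Suppose that, if no neighbor of $r^\star$ ever draws $p$, each $j\in\mathcal N(r^\star)$ makes at least $s_j$ draws from pools containing $p$, all of size at most $\bar E_j$. Under Assumption 2,
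$$q(p)\ \ge\ 1-\prod_{j\in\mathcal N(r^\star)}\big(1-1/\bar E_j\big)^{s_j}.\tag{1}$$
The choice $\bar E_j=|\mathcal N(j)|B$ is always allowed.

### B. Damage Bound (Problem 2)

**Assumption 3 (Two readings).** Each pixel of $R$ carries the entry of $r^\star$ and at most one other entry. ◁

The bound is expressed in the following quantities from [1]:
$$f_\varsigma(x):=\mathbb E|x+\varsigma Z|-\mathbb E|\varsigma Z|,\qquad c_\sigma:=\frac{\sigma(\sqrt2-1+\beta_1)}{\sqrt\pi},$$
$$F_q(\delta):=(1-q)f_\sigma(\delta)+q\,(1-p_{\det}(\delta))\,f_{\sigma/\sqrt2}(\delta/2).$$
The adversary's objective and its best value are
$$J:=\sum_{p\in R_1}\mathbb E\,F_{q(p)}(\delta(p)),\qquad \Psi(\epsilon):=\sup\{J:\ C\le\epsilon\}.$$
The supremum runs over the laws of the biases on $[-V,V]$, so it is a linear program. The *exchange rate* at $q\in(0,1]$ is
$$\rho(q):=\sup_{0<\delta\le V}\frac{F_q(\delta)}{q\,g(\delta)}.$$
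Let $\rho_V(q)$ be the value of this ratio at $\delta=V$. Let $Q_0:=\{p\in R_1:q(p)=0\}$, and let $q_{\min}$ be the least positive $q(p)$. If there is none, terms involving $q_{\min}$ are omitted.

**Proposition 2 (Damage bound; [1, Proposition 2 and Corollary 1]).** Let Assumptions 1 and 3 hold.

**(a)** $\Psi$ is nondecreasing, and every $\epsilon$-stealthy attack satisfies
$$D_R\ \le\ J+|R_2|\Big(\frac\tau2+c_\sigma\Big)\ \le\ \Psi(\epsilon)+|R_2|\Big(\frac\tau2+c_\sigma\Big).$$

**(b)** If $\sum_{p\in R_1}q(p)g(\delta(p))\le\epsilon$ holds surely, as it does for an $\epsilon$-stealthy attack with deterministic biases, then
$$J\ \le\ \sum_{p\in R_1}\Big(1-\frac{q(p)}2\Big)\min\Big\{V,\ g^{-1}\Big(\frac{\epsilon}{q(p)}\Big)\Big\}.$$

**(c)** $\rho$ is nonincreasing, and
$$\Psi(\epsilon)\ \le\ |Q_0|\,f_\sigma(V)+\rho(q_{\min})\,\epsilon .$$

**(d)** Suppose $\rho(q_{\min})=\rho_V(q_{\min})$. Let the attack use $|\delta(p)|=V$ with probability $\pi_p$ on the records with $q(p)=q_{\min}$, and zero bias otherwise. If $\sum_p\pi_p\,q_{\min}\bar g=\epsilon$, then $J=\rho(q_{\min})\,\epsilon$.

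In [1], part (b) is written with $\Psi$ on the left. Its proof there restricts the program to attacks that meet the budget surely, which is the statement above.

**Remark 1 (The slack).** If only neighbors re-measure, the proof discards a single term on $R_1$, namely $g(\delta)\sigma/\sqrt\pi$ for each re-measured record. The damage on $R_1$ is then exactly $J-C\sigma/\sqrt\pi$. So (d) is attainment in the linear program, and the actual damage on $R_1$ is $(\rho(q_{\min})-\sigma/\sqrt\pi)\,\epsilon$. ◁

**Remark 2 (Random records).** The proof conditions on $\mathcal F_p$, so it also applies when $R_1$, $R_2$ and $q$ depend on the history. The honest noise must keep its law given $p\in R_2$, as [1] also requires. The sums in $D_R$, $J$, $C$ and (b) then go inside expectations, and $\Psi$ ranges over history-dependent biases. Parts (a)–(c) hold with $\mathbb E|R_2|$, $\mathbb E|Q_0|$ and any constant lower bound $q_{\min}\in(0,1]$ on the positive $q(p)$. ◁

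### C. The Regime Switch

It remains to decide when the hypothesis of (d) holds. Put $t:=\tau/(\sigma\sqrt2)$, $\gamma:=\sigma e^{t^2/2}/t$, and
$$\Delta_1:=\frac{f_\sigma(V)}{\bar g}-2\gamma,\qquad \Delta_2:=\frac{(1-\beta_1)\gamma}{\sqrt2}-\frac{F_1(V)}{\bar g}.$$

**Proposition 3 (Two branches).** For all $\sigma,\tau,V>0$ and $q\in(0,1]$, we have $\rho(q)=\max\{\rho_0(q),\rho_V(q)\}$, where
$$\rho_0(q):=\lim_{\delta\to0}\frac{F_q(\delta)}{q\,g(\delta)}=\gamma\Big(\frac{2(1-q)}q+\frac{1-\beta_1}{\sqrt2}\Big).$$
Moreover $\Delta_2>0$, and $\rho(q)=\rho_V(q)$ if and only if
$$q\ \le\ \bar q:=\frac{(\Delta_1)_+}{(\Delta_1)_++\Delta_2}.$$

For $\beta_1=0.05$ and $V=25\sigma$ we get $\Delta_1\approx18.51\sigma$ and $\Delta_2\approx2.34\sigma$. Hence $\bar q\approx0.888$, in agreement with the numerical value $0.89$ of [1]. Above $\bar q$ the proposition identifies the best rate. It does not describe the optimal attack at a given finite budget.

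## VI. Discussion: What Is Removed and What Is Kept

*Removed.* The proof in [1] is already elementary, and the gain here is that fewer steps are needed.

| In [1] | Here |
|---|---|
| A lemma on $f_\varsigma$, partly quoted as standard and partly proved by scaling and convexity | The one-line identity (2) |
| Two record lemmas, with attacked and honest errors computed case by case | Formula (4), which also gives every baseline and the constant $c_\sigma$ |
| Conditional bias laws and a feasibility check | The definition of $\Psi$ |
| Separate computations for $Q_0$, the other records and attainment | Inequality (5) and its equality cases |
| Time-ordered draws and a product of conditional probabilities, regrouped by robot | One inclusion of events |

*Kept.* Four ideas come from [1]: the independence of the sum and difference of two Gaussian noises, the triangle inequality on $R_2$, the termwise use of the budget in (b), and the comparison of damage with cost in (c).

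*Borrowed elsewhere.* The symmetrization behind (2) is folklore. Fixing a table of random numbers in advance is a standard device, used for example in bandit theory [4]. Reading the shape of a ratio from the ratio of derivatives, as in Proposition 3, is the idea of the l'Hospital rules for monotonicity [5]. The case we need is proved directly.

## VII. Conclusion

In the Gaussian two-reading model with blind biases and re-checks, the damage bound of [1] follows from one formula for the mean error of a pixel. The exchange rate is set at an end of the bias range, and the level at which it changes ends has a closed form. Three or more readings, truncated noise and the effect of the CUSUM detector are not treated.

## Appendix A: Preliminaries

Since $|x+z|+|x-z|=2\max\{|x|,|z|\}$ and $Z$ is symmetric, $f_\varsigma(x)=\mathbb E(|x|-\varsigma|Z|)_+$. Hence, for $n=1,2$,
$$d_n(\delta):=f_{\sigma/\sqrt n}(\delta/n)=\tfrac1n\,\mathbb E\big(|\delta|-\sigma\sqrt n\,|Z|\big)_+ .\tag{2}$$
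So $d_n$ is a nondecreasing function of $|\delta|$, and
$$0\le 2d_2(\delta)\le d_1(\delta)\le|\delta|.\tag{3}$$
With $a_1:=1$ and $a_2:=1-p_{\det}$, we have $F_q=(1-q)d_1+q\,a_2d_2$.

## Appendix B: Proofs

### Proof of Proposition 1

Condition on $\mathcal F_p$, and take independent variables $U_{j,i}$, uniform on $(0,1]$. When $j$ draws for the $i$-th time from a pool containing $p$, list the pool with $p$ first and select entry number $\lceil E\,U_{j,i}\rceil$, where $E$ is the pool size. Each such draw uses a fresh variable, so this realizes Assumption 2.

If no neighbor draws $p$, then $U_{j,i}>1/\bar E_j$ for all $j\in\mathcal N(r^\star)$ and $i\le s_j$. The probability of the latter event is the product in (1). Finally, the pool of $j$ holds at most $B$ entries from each neighbor of $j$. ∎

### Proof of Proposition 2

*Part (a).* Let $p\in R_1$. Condition on $\mathcal F_p$, on $\delta=\delta(p)$ and on the type of the second reader, which fixes the number $n\in\{1,2\}$ of entries. The pixel is kept with probability $a_n(\delta)$. Its error is then $|\delta/n+\bar\xi|$, where $\bar\xi$ is the mean of the $n$ noises. Being kept depends only on the difference of the noises, which is independent of $\bar\xi$ because the two are uncorrelated and jointly Gaussian. The mean error is therefore
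$$a_n(\delta)\,\big(d_n(\delta)+b_n\big),\qquad b_n:=\mathbb E|\bar\xi|=\sigma\sqrt{2/(\pi n)}.\tag{4}$$
At $\delta=0$ this is the honest error $a_n(0)b_n$. Since $a_n(\delta)\le a_n(0)$, the excess is at most $a_n(\delta)d_n(\delta)$. This equals $a_2d_2$ when a neighbor re-measures, which has probability $q(p)$, and by (3) it never exceeds $d_1$. So $p$ contributes at most $\mathbb E\,F_{q(p)}(\delta(p))$ to $D_R$.

On $R_2$, a kept estimate lies within $\tau/2$ of the honest entry. The excess is thus at most $\tau/2+b_1-a_2(0)b_2=\tau/2+c_\sigma$. Summing over $R$ gives the first inequality. The second, and the monotonicity of $\Psi$, hold by the definition of $\Psi$.

*Part (b).* By (3), $F_q(\delta)\le(1-q/2)|\delta|$. Each nonnegative term $q(p)g(\delta(p))$ is at most $\epsilon$, so $|\delta(p)|\le\min\{V,g^{-1}(\epsilon/q(p))\}$.

*Parts (c) and (d).* The quotient $F_q/q=(1/q-1)d_1+a_2d_2$ is nonincreasing in $q$, and hence so is $\rho$. Since $F_0=d_1$, for all $p\in R_1$ and $|\delta|\le V$ we get
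$$F_{q(p)}(\delta)\ \le\ \mathbf 1\{p\in Q_0\}\,d_1(\delta)+\rho(q_{\min})\,q(p)\,g(\delta).\tag{5}$$
Take expectations, sum, and use $d_1(\delta)\le f_\sigma(V)$ and $C\le\epsilon$ to obtain (c). The attack in (d) makes (5) an equality at every bias it uses, has zero bias on $Q_0$, and has $C=\epsilon$. Thus $J=\rho(q_{\min})\,\epsilon$. ∎

### Proof of Proposition 3

Choose units with $\sigma\sqrt2=1$, so that $\tau=t$. Write $x>0$ for the bias and $y:=x^2$. Primes denote derivatives in $x$. Since $a_2'=-g'$,
$$m(y):=\frac{F_q'}{g'}=(1-q)\,\frac{d_1'}{x}\cdot\frac{x}{g'}+q\,\frac{d_2'}{x}\cdot\frac{x\,a_2}{g'}-q\,d_2 .\tag{6}$$

*The function $m$ is convex in $y$.* By (2), $d_n'=\frac1n\mathbb P\{\sqrt{n/2}\,|Z|<x\}$. Also
$$g'=\phi(x-t)-\phi(x+t)=2\phi(t)e^{-y/2}\sinh tx,\qquad a_2=2e^{-y/2}\int_0^t\phi(u)\cosh ux\,du .$$
Integrating the last expression by parts, we obtain
$$\frac{d_n'}{x}=\frac{2}{n\sqrt{\pi n}}\int_0^1e^{-ys^2/n}\,ds,\qquad \frac{x}{g'}=\frac{e^{y/2}}{2\phi(t)}\,\frac{x}{\sinh tx},\qquad \frac{x\,a_2}{g'}=1+\int_0^t\frac{u\,\phi(u)}{\phi(t)}\,\frac{\sinh ux}{\sinh tx}\,du.\tag{7}$$
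Euler's product $\sinh z=z\prod_{k\ge1}(1+z^2/(k\pi)^2)$ gives, for $0\le u\le t$,
$$\frac{\sinh ux}{u\,\sinh tx}=\frac1t\prod_{k\ge1}\frac{k^2\pi^2+u^2y}{k^2\pi^2+t^2y},$$
where the left side means $x/\sinh tx$ at $u=0$. Put $A_u:=u^2/(k^2\pi^2+u^2y)$, which increases with $u$. The logarithm of the $k$-th factor has first $y$-derivative $A_u-A_t\le0$ and second $y$-derivative $A_t^2-A_u^2\ge0$. So the product is nonincreasing and log-convex in $y$.

Log-convexity is preserved by products and, by Hölder's inequality, by sums and integrals with nonnegative weights. All functions in (7) are therefore log-convex in $y$, and the first two terms of (6) are convex. The last term is convex too, because the $y$-derivative of $d_2$ is $d_2'/(2x)$, which decreases by (7).

*The supremum is at an end.* Letting $x\to0$ in (6), with the first two formulas of (7) and $a_2(0)=1-\beta_1$, gives
$$m(0)=\frac{e^{t^2/2}}{t}\Big(\sqrt2\,(1-q)+\frac{q(1-\beta_1)}2\Big).$$
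By l'Hospital's rule $m(0)=q\rho_0(q)$, which is the stated formula.

Let $\lambda:=q\max\{\rho_0(q),\rho_V(q)\}$. By convexity, $\{y\ge0:m(y)\le\lambda\}$ is an interval containing $0$. Since $(F_q-\lambda g)'=(m-\lambda)g'$ and $g'>0$, the function $F_q-\lambda g$ is first nonincreasing and then nondecreasing. It vanishes at $0$ and is at most $0$ at $V$. Hence $F_q\le\lambda g$ on $[0,V]$, so $\rho(q)\le\lambda/q$. The reverse inequality holds by the definition of $\rho$.

*The critical level.* For $q=1$, (6) is a product of positive nonincreasing functions minus the strictly increasing $d_2$. So $m$ strictly decreases, and
$$F_1(V)=\int_0^V m(x^2)\,g'(x)\,dx<m(0)\,\bar g .$$
This says $\Delta_2>0$. For general $q\in(0,1]$,
$$q\big(\rho_V(q)-\rho_0(q)\big)=(1-q)\Delta_1-q\Delta_2,$$
which is nonnegative exactly when $q\le\bar q$. ∎
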